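\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf A Short Proof of Asymptotic Normality for Adaptive Weight Learning with Continuous Treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An individualized dose often has to balance two outcomes, such as efficacy and toxicity. Wang and Wang (2024) learn the patient-specific weight of each outcome from observed dosing decisions, and show that their pseudo-likelihood estimator is asymptotically linear and normal. In this paper, we give a short and self-contained proof of that theorem. The log-likelihood ratio is split into a centered term and a conditional cumulant. One elementary inequality shows that the cumulant grows quadratically over the whole parameter space, and the same inequality identifies its leading term. The root-$n$ rate then follows at once, and completing a square gives the limit. The proof has no preliminary consistency argument and never differentiates the likelihood. It treats continuous and categorical treatments together, and removes two of the original assumptions: uniform convergence of the fitted log-likelihood and nonsingularity of the information matrix.
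\end{abstract}

\section{Introduction}

In precision medicine, the best dose for a patient depends on how that patient trades one outcome against another. This trade-off is rarely recorded, but it leaves a trace in the treatments that clinicians choose. \citet{Luckett} used this observation to estimate composite outcomes under a binary treatment. \citet{WW} proposed a model for continuous treatment, in which the density of the assigned dose is proportional to an exponential of the composite outcome. Their main result, Theorem 4 of that paper, gives the asymptotic distribution on which their tests and confidence intervals rest.

The existing proof has several stages. It establishes identifiability, and then obtains consistency from an argmax theorem and a uniform law for the fitted log-likelihood. This law is derived from Vapnik--Chervonenkis theory for finitely many doses and is assumed for continuous doses. Finally, the log-likelihood is expanded by computing all second derivatives of its normalizing integral.

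General tools can shorten this argument, but each has a limitation. The shortest alternative we know is the textbook route (\citealp{NM}; \citealp[Chapter 5]{vdV}). It still needs an identification argument, a consistency theorem and a separate local expansion of the likelihood, and the fitted outcome models must be handled in both of the last two stages. The method of \citet{HP} merges consistency with normality, but it requires concavity. Here the log-likelihood is bounded and nonconstant in the weight parameter, so it is not concave. The theory of \citet{Spokoiny} covers nonconcave likelihoods by combining quadratic bracketing with a global lower bound, at the cost of maximal inequalities for empirical processes.

We merge the stages without these tools. The key observation is that the rank condition used by \citet{WW} for identifiability already bounds the conditional Kullback--Leibler divergence from below by an explicit quadratic form, for all parameter values simultaneously. The law of large numbers for one matrix therefore gives global curvature in the sample. The fitted outcome models are handled once, and the only uniform convergence needed is a short finite-net argument. Apart from calculus, the proof uses only the ordinary law of large numbers and central limit theorem.

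The individual devices are classical. Our comparison of a cumulant with a variance is of the type used by \citet{BS} and \citet{Bach}, the net argument is that of uniform laws such as \citet{Jennrich}, and the final completion of a square follows \citet{Pollard} and \citet{Sherman}. Each is proved where it is used.

Section 2 gives the model and its assumptions, Section 3 states the asymptotic results, and Section 4 discusses their scope. All proofs are in the appendix.

\section{Method}

Let $(X_i,A_i,Y_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(X,A,Y,Z)$, with covariates $X\in\mathcal X\subset\R^p$, treatment $A\in\mathcal A\subset\R$ and real outcomes $Y,Z$. Let $\nu$ be Lebesgue measure or counting measure on $\mathcal A$, with $0<\nu(\mathcal A)<\infty$. Write $Q_Y(x,a)$ and $Q_Z(x,a)$ for the conditional means of the outcomes, and put
\[
R=Q_Y-Q_Z,\qquad w(x;\theta)=\expit(x^T\theta),\qquad Q_\theta=Q_Z+w(x;\theta)R .
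\]
The conditional density of $A$ given $X=x$ is assumed to be $f=f_{\eta_0}$, where $\eta_0=(\beta_0,\theta_0)$ and
\begin{equation}\label{model}
f_\eta(a\mid x)=\frac{\exp\{\beta Q_\theta(x,a)\}}{\int_{\mathcal A}\exp\{\beta Q_\theta(x,s)\}\,d\nu(s)},\qquad \eta=(\beta,\theta).
\end{equation}
Substituting fitted models $\hat Q_Y,\hat Q_Z$ defines $\hat R$, $\hat Q_\theta$ and $\hat f_\eta$. These may depend on the sample in any way. The estimator $\hat\eta_n=(\hat\beta_n,\hat\theta_n)$ is any measurable maximizer of $\hat{\mathcal L}_n(\eta)=\prod_{i=1}^n\hat f_\eta(A_i\mid X_i)$ over $\mathcal B\times\Theta$.

\begin{assumption}[Regularity]\label{regular}
The sets $\mathcal X$, $\mathcal B\subset\R$ and $\Theta\subset\R^p$ are compact, and $Q_Y,Q_Z$ are bounded. The point $\eta_0$ is interior to $\mathcal B\times\Theta$, and $\beta_0>0$.
\end{assumption}

\begin{assumption}[Outcome estimation]\label{outcome}
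$\hat Q_Y$ and $\hat Q_Z$ are uniformly consistent, and for each $\theta\in\Theta$ we have $\sup_{x,a}|\hat Q_\theta-Q_\theta|=o_p(n^{-1/2})$.
\end{assumption}

\begin{assumption}[Rank condition]\label{rank}
Let $\mathcal X_S$ be the set of $x$ at which the covariance matrix of $(Q_Y(X,A),Q_Z(X,A))$ given $X=x$ is nonsingular. Then $\Pr(X\in\mathcal X_S)>0$, and $\E(XX^T\mid X\in\mathcal X_S)$ is nonsingular.
\end{assumption}

\begin{remark}
These are Assumptions 4, 5 and 7 of \citet{WW}, with two implicit points made explicit. Neither point can be dropped. First, $\eta_0$ is interior: if $\beta_0=\min\mathcal B$, then $\hat\beta_n-\beta_0\ge0$ has no centered normal limit. Second, the rate is uniform in $x$. To see why, let $X$ have no atoms, and form $\hat Q_Y,\hat Q_Z$ by multiplying $Q_Y,Q_Z$ by $1+n^{-1/4}$ at the observed covariate values only. These fits are uniformly consistent and almost surely exact at each fixed $x$, yet they divide the estimate of $\beta$ by $1+n^{-1/4}$.
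\end{remark}

For a function $g(X,A)$, write $\tilde g=g-\E(g\mid X)$, and let $\E_n g$ be its sample mean. With $Q_0=Q_{\theta_0}$ and $w'=\partial w/\partial\theta$, define
\[
S=\begin{pmatrix}\tilde Q_0\\ \beta_0\tilde R\,w'(X;\theta_0)\end{pmatrix},\qquad
B=\E(SS^T)=\E\,\Cov\left[\begin{pmatrix}Q_0\\ \beta_0R\,w'(X;\theta_0)\end{pmatrix}\,\middle|\,X\right].
\]

\begin{theorem}[\textbf{Identifiability}]\label{identify}
Under Assumptions \ref{regular} and \ref{rank}, the parameter $\eta_0$ is identifiable and $B$ is positive definite.
\end{theorem}

\section{Theorem}

\begin{theorem}[\textbf{Consistency}]\label{rate}
Under Assumptions \ref{regular}--\ref{rank}, $\hat\eta_n-\eta_0=O_p(n^{-1/2})$.
\end{theorem}

The next result is the main theorem of \citet{WW}.

\begin{theorem}[\textbf{Asymptotic Normality}]\label{normal}
Under Assumptions \ref{regular}--\ref{rank},
\[
\sqrt n\begin{pmatrix}\hat\beta_n-\beta_0\\ \hat\theta_n-\theta_0\end{pmatrix}
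=B^{-1}\,n^{-1/2}\sum_{i=1}^n S(X_i,A_i)+o_p(1)\ \xrightarrow{d}\ N(0,B^{-1}).
\]
\end{theorem}

\begin{remark}
The other numbered assumptions of \citet{WW} are not needed. Their Assumptions 1--3 and 6 concern the causal interpretation and the optimal dose. Their Assumption 8, the uniform law for the fitted log-likelihood, is never used. Their Assumption 9, that $B$ has full rank, is a conclusion of Theorem \ref{identify}.
\end{remark}

\citet{WW} take $\Theta$ compact and $w$ logistic, as we do. However, their consistency theorem writes the maximization over all $\theta\in\R^p$, and their smoothness condition is phrased for a generic $w$. The following supplement covers each of these readings. It plays no part in the proof of Theorem \ref{normal}.

\begin{proposition}[\textbf{Variants}]\label{variants}
Theorem \ref{normal} remains true after either of the following changes.
\begin{enumerate}
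\item[(a)] $\Theta=\R^p$. A maximizer then exists with probability tending to one.
\item[(b)] The weight $w(x;\theta)\in[0,1]$ is any function that is twice continuously differentiable in $\theta\in\R^p$, with bounded first and second derivatives. In place of Assumptions \ref{outcome} and \ref{rank}, both outcome models have uniform error $o_p(n^{-1/2})$, $\eta_0$ is identifiable, and $B$ is nonsingular.
\end{enumerate}
\end{proposition}

\section{Discussion}

The proof rests on the identity \eqref{split} below, which writes the log-likelihood ratio as $U_h-K_h$. The term $U_h$ has mean zero at every parameter value, so its curvature averages out. The term $K_h$ contains the normalizing integral, and it is comparable to the conditional variance of $U_h$ at every parameter value. This comparison does the work usually divided among Jensen's inequality, the separation of the maximum, the Hessian calculation and the information identity.

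One limitation belongs to the theorem itself. Assumption \ref{outcome} is strong, since a regression fitted to the same $n$ patients typically has error of exact order $n^{-1/2}$. The proof of Theorem \ref{rate} is unchanged at that order, but Theorem \ref{normal} can fail. For example, multiplying both outcome models by $1+n^{-1/2}$ shifts the limit of $\sqrt n(\hat\beta_n-\beta_0)$ by $-\beta_0$. In such applications the error of the outcome models should be included in the inference.

\section{Appendix}

Write $\eta=\eta_0+h$ and $h=(b,t)$, so that $\beta=\beta_0+b$ and $\theta=\theta_0+t$. Let $h$ range over a closed ball $H$, centered at $0$, that contains $(\mathcal B\times\Theta)-\eta_0$. The constants $c,C>0$ may change from line to line. All $O$, $O_p$ and $o_p$ terms are uniform in $h\in H$ and in $(x,a)$.

Put $v_t(x)=w(x;\theta_0+t)-w(x;\theta_0)$. The derivative of $\expit$ is positive and continuous, so compactness gives
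\begin{equation}\label{secant}
c\,|x^Tt|\le|v_t(x)|\le|x^Tt|.
\end{equation}
Define
\[
u_h=\beta Q_\theta-\beta_0Q_0=bQ_0+\beta v_tR,\qquad
U_h=\tilde u_h=b\tilde Q_0+\beta v_t\tilde R,\qquad
K_h=\log\E(e^{U_h}\mid X).
\]
Then $u_h$ and $U_h$ are $O(\|h\|)$, and $U_h=h^TS+O(\|h\|^2)$. By \eqref{model},
\begin{equation}\label{split}
\log(f_{\eta_0+h}/f)=u_h-\log\int e^{u_h}f\,d\nu=U_h-K_h .
\end{equation}

\begin{lemma}[Curvature]\label{curvature}
The matrix $B$ is positive definite, and $\E K_h\ge c\|h\|^2$. With probability tending to one, $\E_nK_h\ge c\|h\|^2$ for all $h\in H$. Moreover,
\begin{equation}\label{local}
\E_nK_h=\tfrac12h^TBh+o_p(1)\|h\|^2+O(\|h\|^3).
\end{equation}
\end{lemma}

\begin{proof}
Let $z=\E(e^{U_h}\mid X)-1$. Since $e^y-1-y=\frac12y^2e^{\zeta}$ for some $|\zeta|\le|y|$, and $\E(U_h\mid X)=0$, we have $z=\frac12e^{O(\|h\|)}\E(U_h^2\mid X)$. Also $z/(1+z)\le\log(1+z)\le z$ and $1+z\le e^{C\|h\|}$. Hence
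\begin{equation}\label{key}
K_h=\tfrac12e^{O(\|h\|)}\,\E(U_h^2\mid X).
\end{equation}
In particular $K_h=\frac12h^T\E(SS^T\mid X)h+O(\|h\|^3)$, and the law of large numbers gives \eqref{local}.

Let $\lambda(X)$ be the smallest eigenvalue of the covariance matrix of $(Q_0,R)$ given $X$. It is bounded. It is positive on $\mathcal X_S$, because the linear map $(Q_Y,Q_Z)\mapsto(Q_0,R)$ has determinant $-1$. Since $|v_t|\le1$, we have $\beta_0|v_t|\le|\beta v_t|+|b|$. Thus \eqref{key} and \eqref{secant} give
\begin{equation}\label{global}
K_h\ge c\lambda(X)(b^2+\beta^2v_t^2)\ge c\lambda(X)(b^2+v_t^2)\ge c\,h^TMh,
\qquad M=\lambda(X)\begin{pmatrix}1&0\\0&XX^T\end{pmatrix}.
\end{equation}
By Assumption \ref{rank}, $\E\lambda(X)>0$ and $\E\{\lambda(X)(X^Tt)^2\}>0$ for $t\ne0$. So $\E M$ is positive definite, and $\E_nM\xrightarrow{p}\E M$ gives both lower bounds. Finally, letting $h\to0$ along rays in $\frac12h^TBh+O(\|h\|^3)=\E K_h\ge c\|h\|^2$ shows that $B$ is positive definite.
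\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{identify}}]
By \eqref{split}, $\E\log(f/f_{\eta_0+h})=\E K_h$. Both claims now follow from Lemma \ref{curvature}.
\end{proof}

\begin{lemma}[Likelihood ratio]\label{expansion}
Let $\Delta_n(h)=n^{-1}\log\{\hat{\mathcal L}_n(\eta_0+h)/\hat{\mathcal L}_n(\eta_0)\}$. Then
\[
\Delta_n(h)=h^T\E_nS-\E_nK_h+o_p(n^{-1/2})\|h\|+o_p(1)\|h\|^2 .
\]
\end{lemma}

\begin{proof}
There are two steps.

\emph{1. Removing the fitted models.} Let $\delta_n=\sup_{x,a}\{|\hat Q_0-Q_0|+\|x\|\,|\hat R-R|\}$. We have
\[
v_t(\hat R-R)=(\hat Q_{\theta_0+t}-Q_{\theta_0+t})-(\hat Q_0-Q_0).
\]
Taking for $t$ a small fixed multiple of each coordinate vector, \eqref{secant} and Assumption \ref{outcome} give $\delta_n=o_p(n^{-1/2})$. We may therefore work on the event $\delta_n\le1$.

Put $\hat u_h=b\hat Q_0+\beta v_t\hat R$ and $\hat f=\hat f_{\eta_0}$. Then $\hat u_h-u_h=O(\delta_n\|h\|)$ and $|\log(\hat f/f)|\le2\beta_0\delta_n$. Since $e^{u_h}-1=O(\|h\|)$ and both densities integrate to one,
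\[
\int e^{\hat u_h}\hat f\,d\nu-\int e^{u_h}f\,d\nu
=\int(e^{\hat u_h}-e^{u_h})\hat f\,d\nu+\int(e^{u_h}-1)(\hat f-f)\,d\nu=O(\delta_n\|h\|).
\]
The two integrals on the left are bounded away from zero, so their logarithms also differ by $O(\delta_n\|h\|)$. The first equality in \eqref{split} holds with hats as well, and hence
\[
\Delta_n(h)=\E_nU_h-\E_nK_h+O(\delta_n\|h\|).
\]

\emph{2. Linearizing the centered term.} The matrix of second derivatives of $U_h$ in $h$ is $\ddot U_h=\tilde R\,\nabla_h^2\{(\beta_0+b)v_t(X)\}$. It is bounded and Lipschitz in $h$, and it has mean zero because $\E(\tilde R\mid X)=0$. Given $\epsilon>0$, choose a finite $\epsilon$-net $h_1,\dots,h_N$ of $H$. By the law of large numbers,
\[
\sup_{h\in H}\|\E_n\ddot U_h\|\le\max_{j\le N}\|\E_n\ddot U_{h_j}\|+C\epsilon=o_p(1)+C\epsilon .
\]
As $\epsilon$ is arbitrary, the supremum is $o_p(1)$. Taylor's formula now gives $\E_nU_h=h^T\E_nS+o_p(1)\|h\|^2$.
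\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{rate}}]
Let $\hat h=\hat\eta_n-\eta_0$. The vector $S$ is bounded and centered, so $\E_nS=O_p(n^{-1/2})$. By the two lemmas, with probability tending to one,
\[
0\le\Delta_n(\hat h)\le O_p(n^{-1/2})\|\hat h\|-\{c-o_p(1)\}\|\hat h\|^2 .
\]
Therefore $\hat h=O_p(n^{-1/2})$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{normal}}]
Let $h^*=B^{-1}\E_nS$. Both $\hat h$ and $h^*$ are $O_p(n^{-1/2})$. At each of these two points, Lemma \ref{expansion} and \eqref{local} give
\[
\Delta_n(h)=h^TBh^*-\tfrac12h^TBh+o_p(n^{-1}).
\]
Since $\eta_0$ is interior, $\eta_0+h^*\in\mathcal B\times\Theta$ with probability tending to one. On that event,
\[
0\le\Delta_n(\hat h)-\Delta_n(h^*)=-\tfrac12(\hat h-h^*)^TB(\hat h-h^*)+o_p(n^{-1}).
\]
Thus $\sqrt n\,\hat h=B^{-1}\sqrt n\,\E_nS+o_p(1)$. The central limit theorem gives $\sqrt n\,\E_nS\xrightarrow{d}N(0,B)$, which completes the proof.
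\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{variants}}]
(a) We show that, with probability tending to one, $\Delta_n(h)<0$ for all $\beta\in\mathcal B$ and $\|t\|\ge1$. Theorem \ref{normal} can then be applied with $\Theta$ the closed unit ball around $\theta_0$.

On this range $u_h$ and $U_h$ are still bounded, because $|v_t|\le1$. Uniform consistency of the outcome models and \eqref{split} therefore give $\Delta_n(h)=\E_nU_h-\E_nK_h+o_p(1)$ uniformly. Equation \eqref{key} holds with $O(1)$ in the exponent, so the first two inequalities of \eqref{global} persist. Monotonicity of $\expit$ gives $|v_t|\ge|v_{t/\|t\|}|\ge c|x^Tt|/\|t\|$. Hence, with probability tending to one, $\E_nK_h\ge c$ throughout the range.

It remains to show that $\E_nU_h=o_p(1)$ uniformly. Since $\E_n\tilde Q_0=o_p(1)$, it is enough to bound $\E_n\{\tilde Rw(X;\theta)\}$. The representation $w(x;\theta)=\int_0^1 1\{x^T\theta>\logit s\}\,ds$ gives
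\[
\sup_\theta|\E_n\{\tilde Rw(X;\theta)\}|\le\sup_{\theta,r}|\E_n(\tilde R\,1\{X^T\theta>r\})|.
\]
Half-spaces cut out at most $(n+1)^{p+1}$ subsets of $n$ points in $\R^p$ \citep[Chapter 13]{DGL}. Given $X_1,\dots,X_n$, the variables $\tilde R(X_i,A_i)$ are independent, centered and bounded by $C$. The inequality of \citet{Hoeffding} says that a sum of at most $n$ such variables exceeds $n\epsilon$ in absolute value with probability at most $2e^{-n\epsilon^2/(2C^2)}$. A union bound shows that the right side is $o_p(1)$.

(b) In Step 1 of Lemma \ref{expansion}, delete $\|x\|$ from the definition of $\delta_n$ and use $|v_t|\le C\|t\|$. In Step 2, replace $C\epsilon$ by $\E_n\omega_\epsilon$, where $\omega_\epsilon=\sup_{\|h-h'\|\le\epsilon}\|\ddot U_h-\ddot U_{h'}\|$. This suffices because $\E\omega_\epsilon\to0$ as $\epsilon\to0$, by dominated convergence.

Equations \eqref{key} and \eqref{local} are unchanged. As $B$ is nonsingular, \eqref{local} gives $\E_nK_h\ge c\|h\|^2$ on a fixed open ball around $0$, with probability tending to one. On the compact remainder of $(\mathcal B\times\Theta)-\eta_0$, the divergence $\E K_h$ is continuous and, by identifiability, positive. Since $K_h$ is Lipschitz in $h$, the net argument gives $\E_nK_h\xrightarrow{p}\E K_h$ uniformly, so the lower bound holds there too. The proofs of Theorems \ref{rate} and \ref{normal} now apply as written.
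\end{proof}

\end{document}
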